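# Tight Bounds for Randomized Search Heuristics on Maximum Cliques in Semi-Random Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storch (2006) analyzed four search heuristics for the maximum clique problem on three semi-random planar graph models. He fixed one parameter value per heuristic and left a gap for the restart strategy. We close this gap: the runtime is $\Theta(n^2\log^2 n)$. More generally, we determine the expected runtimes on all three models up to constant factors for every mutation probability $p\le 1/2$, restart interval $t\ge4$, population size $\mu\ge8n$, and inverse temperature $T\ge0$. For bounded $T$, the analysis extends to an adversary with an arbitrary budget of edge deletions. Finally, we show that an adversary who may change $\varepsilon n$ edges has a sharp threshold $\varepsilon^*$. With probability $1-o(1)$, the black-box complexity is linear below it, while above it all four heuristics can be forced into their worst case.

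**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

A general search heuristic sees a maximum clique instance only through an objective function. For a graph $H$ on $V=\{v_1,\dots,v_n\}$, identify bit strings with vertex sets, and let $f_H(x)=|x|$ if $x$ is a clique and $f_H(x)=-\infty$ otherwise. The *runtime* of a heuristic on $H$ is the expected number of steps until it creates a maximum clique.

Semi-random models test whether good behavior on random inputs survives an adversary. Let $\mathcal G_n$ be a uniformly random planar graph on $V$. The adversary sees $\mathcal G_n$, must keep the graph planar, and may

- insert any edges, giving $\mathcal G_n^+$,
- delete any edges, giving $\mathcal G_n^-$,
- insert or delete at most $\varepsilon n$ edges, giving $\mathcal G_n^\star$, or
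- delete at most $k$ edges, giving $\mathcal G_n^{-k}$.

The runtime on a model is the largest runtime the adversary can force. It is a random variable depending on $\mathcal G_n$.

The first three models are due to Storch [12]. His main result, Theorem 20, treats the (1+1) EA with $p=1/n$, local search restarted every $t=n$ steps, a population of size $\mu=16n$, and the Metropolis algorithm [5] with $T=1$. It assumes that $\varepsilon$ is sufficiently small. For restarts on $\mathcal G_n^-$ it leaves a factor $(\log\log n)^2$ open. For other parameter values, even his worst- and average-case bounds leave gaps, among them a factor $e^{3T}$ for the Metropolis algorithm. Further sparse semi-random models are studied in [13], and the Metropolis process on minor-free graphs is analyzed for other problems in [11]. We know of no later improvement of Storch's theorem.

We strengthen it in three directions.

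1. **All parameters (Theorem 15).** We obtain matching bounds on his three models for $0<p\le1/2$, $t\ge4$, $\mu\ge8n$, and $T\ge0$. No restart interval beats $n^2\log^2n$ on $\mathcal G_n^-$. The models $\mathcal G_n^+$ and $\mathcal G_n^\star$, whose entries coincide in [12], turn out to differ. In expectation over $\mathcal G_n$, the Metropolis algorithm needs $\Theta(ne^{2T}+e^{3T})$ steps on the first and $\Theta(ne^{3T})$ on the second.
2. **All deletion budgets (Theorem 16).** Let $\tau(G)$ be the least number of edges whose deletion destroys all 4-cliques of $G$. With high probability, the runtimes on $\mathcal G_n^{-k}$ are determined by $r=\max\{1,\tau(\mathcal G_n)-k\}$. For example, the black-box complexity is $\Theta(n^2/r)$. The Metropolis algorithm is treated here for bounded $T$ only.
3. **The optimal $\varepsilon$ (Theorem 17).** With probability $1-o(1)$, the bounds for $\mathcal G_n^\star$ hold for every $\varepsilon$ below a constant $\varepsilon^*$, and the worst-case bounds hold for every $\varepsilon$ above it.

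Section 2 collects structural facts. Sections 3 to 6 treat the heuristics and Section 7 treats the black-box complexity. Section 8 combines the results, and Section 9 lists what remains open.

## 2. PRELIMINARIES

Throughout, $n$ is large, and implied constants do not depend on $n,p,t,\mu,T,k,r$ unless stated otherwise. Put $L(s):=\ln(en/s)$ for $0<s\le n$.

A planar graph has at most $3n$ edges, $3n$ triangles, and $n$ 4-cliques, and it has no 5-clique [15, Proposition 5]. Its vertices can be ordered so that each has at most five later neighbors. Each vertex is then the *first vertex* of at most 32 cliques. A *chain* is a sequence of cliques $C_1\subset\dots\subset C_\omega$ with $|C_i|=i$ that ends in a maximum clique.

**LEMMA 1.** *A planar graph with at least $r$ maximum cliques has $\rho:=\lceil r/32\rceil$ chains, no two of which share a clique.*

PROOF. Choose $\rho$ maximum cliques with distinct first vertices. Start each chain at the first vertex of its clique. All members of a chain then have this first vertex. □

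Write the number of planar graphs on $n$ labeled vertices as $g_n\,n!$. Giménez and Noy [4] proved $g_n=\Theta(n^{-7/2}\gamma^n)$ with $\gamma\approx27.2$. Hence $g_{n+b}\le K\gamma^bg_n$ for a constant $K$, and $g_sg_{n-s}=O(g_n)$.

We use double counting as in [8, 9]. Suppose that each graph $G$ in a set $\mathcal B$ of planar graphs on $V$ comes with at least $N$ *extensions*. An extension is a recipe that produces a planar graph with $b$ additional, numbered vertices. A *labeling* gives the new vertices distinct labels from $\{1,\dots,n+b\}$ and gives the old vertices the remaining labels in their original order.

**LEMMA 2.** *If every labeled graph arises from at most $M$ triples (graph in $\mathcal B$, extension, labeling), then $\Pr[\mathcal G_n\in\mathcal B]\le K\gamma^bM/N$.*

PROOF. We have $|\mathcal B|\,N\,(n+b)!/n!\le M g_{n+b}(n+b)!$. □

Let $\partial A$ be the set of edges leaving a vertex set $A$. As in [12], $A$ is *loosely connected* if $|\partial A|\le1$. A connected bridgeless subgraph that meets such a set lies inside it. In particular, this holds for cliques with at least three vertices.

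For a graph $G$, let $Q$ be the union of its loosely connected 4-cliques. Let $Z$ be the union of the components that avoid $Q$, and let $U:=V\setminus(Q\cup Z)$.

Define $B_\ell$ as follows. Start with a 4-clique. For each of its edges $uv$, add vertices $w_1,\dots,w_\ell$ adjacent to $u$ and $v$, and join $w_i$ to $w_{i+1}$ by a new path of length two. This graph is planar and bridgeless and has at most $12\ell$ vertices. It has exactly one 4-clique, each edge of which lies in at least $\ell$ triangles.

Without the added paths this is the graph of [12, Lemma 8]. The paths remove its factorially many symmetries. An automorphism that fixes the 4-clique pointwise can only reverse the six paths outside it, so $B_\ell$ has at most $24\cdot2^6=1536$ automorphisms.

Put $\beta:=4e\cdot1536\,\gamma^{12}$ and $c:=\beta^{-2}$.

**LEMMA 3.** *For every $d>0$ there is a constant $D$ such that, with probability at least $1-n^{-d}$, the graph $\mathcal G_n$ has the following properties.*

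- (P1) *It has at least $cn$ loosely connected 3-cliques and at least $cn$ loosely connected 4-cliques.*
- (P2) *It has at least $n\beta^{-\ell}$ loosely connected induced copies of $B_\ell$ whenever $\ell\ge1$ and $\beta^\ell\le\sqrt n$.*
- (P3) *For every $j$, its $j$-th largest degree is at most $DL(j)$.*
- (P4) *Every nonempty $A\subseteq U$ satisfies $|\partial A|\ge|A|/(DL(|A|))$.*
- (P5) *$|Z|\le D\ln n$.*

*Moreover, $\mathrm E|Z|=O(1)$.*

Property (P1) and the method of attaching copies are from [9]. McDiarmid and Reed [8] showed that the maximum degree is $\Theta(\log n)$ (see also [2]). Our proofs of (P2) and (P3) adapt their ideas of attaching graphs of logarithmic size and of splitting vertices.

PROOF. *(P1) and (P2).* Let $B$ be connected, bridgeless, and planar, with $h$ vertices and at most $\alpha$ automorphisms. Put $a:=\lfloor n/(4e\alpha\gamma^h)\rfloor$. Let $\mathcal B$ consist of the graphs with at most $a$ loosely connected copies of $B$. An extension chooses $a$ vertices and joins each by one edge to a fixed vertex of a new copy of $B$. Thus $N=\binom na$.

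A loosely connected copy in the resulting graph contains no joining edge. So it is new or was loosely connected before, and there are at most $2a$ such copies. Specifying the new ones determines the original graph and the extension, and it leaves at most $\alpha^a$ labelings. By Lemma 2,
$$\Pr[\mathcal G_n\in\mathcal B]\le K(4\alpha\gamma^ha/n)^a\le Ke^{-a}. \tag{1}$$
Apply this to the 3-clique, the 4-clique, and the $O(\log n)$ graphs $B_\ell$ in (P2). In each case $a\ge\sqrt n-1$.

*(P3).* Let $\mathcal B$ consist of the graphs having $j$ vertices of degree at least $\Delta$. We may assume $j\Delta\le6n$, since otherwise $\mathcal B$ is empty. For each such graph fix $j$ such vertices, called centers, and an embedding. Also fix a first edge in the cyclic order around each center.

Put $a:=1+\lfloor(\Delta-1)/(e\gamma)\rfloor$. An extension cuts the list of edges at each center into $a$ nonempty intervals. It moves each interval to a new vertex and joins that vertex to the center. This preserves planarity, and we may take
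$$N=\binom{\Delta-1}{a-1}^j\ge(e\gamma)^{(a-1)j}.$$

Given the centers in the resulting graph, the new vertices are their neighbors. Contracting them recovers the original graph, whose fixed data then identify the extension and the labeling. Hence $M\le\binom{7n}j$ and
$$\Pr[\mathcal G_n\in\mathcal B]\le K\big(7e\gamma\,e^{-(a-1)}n/j\big)^j .$$
Since $jL(j)\ge\ln n$, this is at most $n^{-d-3}$ for $\Delta=\lceil DL(j)\rceil$ and large $D$. Sum over $j$.

*(P4).* Fix $1\le j\le s\le n$. Let $\mathcal B$ consist of the graphs having a set $A\subseteq U$ with $|A|=s$ and $|\partial A|=j$, and fix one such set in each. An extension attaches new 4-cliques, as above, to $a:=\lfloor s/(24e\gamma^4)\rfloor$ vertices of $A$.

To decode, specify the $j$ edges of $\partial A$, oriented away from $A$. There are at most $\binom{30n}j$ possibilities. Every component of $G[A]$ meets $\partial A$, because $A\subseteq U$. So the vertices reachable from the tails without using these edges are exactly $A$ and the new vertices. The loosely connected 4-cliques in this set are exactly the new ones. Thus $M\le24^a\binom{30n}j$ and $N=\binom sa$, which gives
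$$\Pr[\mathcal G_n\in\mathcal B]\le Ke^{-a}(30en/j)^j .$$

For a large constant $D'$, this is at most $n^{-d-3}$ whenever $s\ge D'jL(j)$. Summing over $s$ and $j$, we may assume $s<D'jL(j)$ for all such sets $A$. Then $L(j)\le2\sqrt{n/j}$ gives $n/j\le4D'^2(n/s)^2$. Hence $L(j)=O(L(s))$ and $s=O(jL(s))$. Sets with $j>s$ satisfy (P4) trivially, and $j=0$ is impossible.

*(P5).* No edge leaves $Z$, and $G[Z]$ has no loosely connected 4-clique. Applying (1) to graphs on $s$ vertices gives
$$\Pr[|Z|=s]=O(e^{-s/\beta})\,g_sg_{n-s}/g_n=O(e^{-s/\beta}).$$
This proves (P5) and the bound on $\mathrm E|Z|$. □

We call a planar graph with (P1)–(P5) *typical*. Implied constants in statements about typical graphs may depend on $D$. A typical graph satisfies $cn\le\tau(G)\le n$. Summing (P3) shows that
$$\text{any $s$ vertices have total degree at most } 2DsL(s). \tag{2}$$

**LEMMA 4.** *Let $G$ be typical, $k\ge0$, and $r:=\max\{1,\tau(G)-k\}$.*

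1. *Every planar graph on $V$ that lacks at most $k$ edges of $G$ has at least $r$ maximum cliques.*
2. *If $r\le cn$, deleting at most $k$ edges yields a graph $H_k$ with exactly $r$ 4-cliques, all loosely connected.*
3. *If $r\le cn$, deleting at most $k$ edges also yields a graph $H_k'$ with exactly $r$ 4-cliques, each edge of which lies in $\Omega(L(r))$ triangles.*

*Both graphs retain the loosely connected 3-cliques of $G$.*

PROOF. Part 1. If fewer than $\tau(G)-k$ 4-cliques of $G$ survived, one more deletion in each would contradict the definition of $\tau(G)$.

Parts 2 and 3. Let $F$ be a smallest edge set meeting all 4-cliques. It avoids the loosely connected 3-cliques. It contains exactly one edge from each loosely connected copy of the 4-clique or of $B_\ell$, and that edge lies in only one 4-clique. Choose $r$ such copies and delete all edges of $F$ outside them. This takes $\tau(G)-r\le k$ deletions.

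For Part 2 use (P1). For Part 3 use (P2) with $\ell=\lfloor\frac12\log_\beta(n/r)\rfloor\ge1$, for which $n\beta^{-\ell}\ge r$ and $\ell=\Omega(L(r))$. □

For $r>cn$ we set $H_k:=H_k':=G$. In every case, both graphs have $\Theta(r)$ 4-cliques.

## 3. GLOBAL SEARCH

**ALGORITHM 5. (1+1) EA$_p$.** Start with $x=\emptyset$. In each step obtain $y$ by flipping the bits of $x$ independently with probability $p$. Replace $x$ by $y$ if $f_H(y)\ge f_H(x)$.

Define
$$\Phi(p):=(1-p)^{-n}\min\{p^{-6}+n/p,\ p^{-7}\}.$$

**LEMMA 6.** *Let $0<p\le1/2$.*

1. *On a planar graph with at least $r$ maximum cliques, the runtime is $O(\Phi(p)/r)$.*
2. *In the setting of Lemma 4, the runtime on $H_k$ is $\Omega(\Phi(p)/r)$.*

PROOF. Put $q:=p/(1-p)$, so that $p\le q\le\min\{1,2p\}$. A step leads from $x$ to a clique $y\ne x$ with $|y|\ge|x|$ with probability $(1-p)^nq^{|x\triangle y|}$. We measure time in units of $(1-p)^{-n}$ steps and call $q^{|x\triangle y|}$ the rate of this move.

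Fix $j$ below the clique number, and let $X_j$ be the set of $j$-cliques. Let $\kappa(x)>0$ be the total rate from $x$ to larger cliques. Define a matrix $A$ on $X_j$ by
$$(Ah)(x)=\kappa(x)h(x)+\sum_{y\in X_j}q^{|x\triangle y|}\big(h(x)-h(y)\big).$$
It is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. So it is positive definite and has a nonnegative inverse.

The vector $h=A^{-1}\mathbf1$ gives the expected times to leave $X_j$. Let $\nu(x)$ be the probability that $x$ is the first member of $X_j$ visited. Then $u=A^{-1}\nu$ gives the expected times spent in the members of $X_j$.

Part 1. The empty clique is left in expected time at most $1/(nq)=O(q^{-6}/r)$, since $r\le3n$. For $j\ge1$, let $S$ consist of the $j$-cliques in the $\rho$ chains of Lemma 1. Then $\kappa\ge q$ on $S$.

Summing the equations $Ah=\mathbf1$ gives $\sum_x\kappa(x)h(x)=|X_j|\le3n$. Hence $\sum_{y\in S}h(y)\le3n/q$. At a maximizer $x$ of $h$, all terms of $(Ah)(x)$ are nonnegative, so
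$$1\ge q^6\sum_{y\in S}\big(h(x)-h(y)\big).$$
Therefore $h(x)\le(q^{-6}+3n/q)/\rho$. Also $\kappa\ge rq^7$ everywhere, so $h(x)\le q^{-7}/r$. Add these bounds over the at most four values of $j$.

Part 2. For $j=1,2,3$, let $S_j$ consist of the $j$-subsets of the loosely connected 3-cliques, so $|S_j|\ge cn$. Put $b_j:=q+nq^{2j+1}$. Let $m_j$ be the number of cliques with more than $j$ vertices. Then $m_1,m_2=O(n)$ and $m_3=O(r)$.

Let $\Delta=O(\log n)$ be the maximum degree, and consider a clique $y$ with $|y|>j$. It has at most six $j$-subsets, each with rate at most $q$ to $y$. It meets $O(\Delta^2)$ other $j$-cliques, each with rate at most $q^3$. The remaining $j$-cliques have rate at most $q^{2j+1}$. If $q\le1/\Delta$, then $\Delta^2q^3\le q$. Otherwise $\Delta^2q^3\le\Delta^6q^7\le nq^{2j+1}$. Thus
$$\mathbf1^{\mathsf T}A\mathbf1=\sum_{x\in X_j}\kappa(x)=O(m_jb_j).$$

We show by induction that $\nu=\Omega(1/n)$ on $S_j$. For $j=1$ this holds because the total rate out of $\emptyset$ is at most $8nq$.

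Assume it for $j$, and let $W_j$ be the expected total time in $X_j$. Nonnegativity of $A^{-1}$ and the Cauchy–Schwarz inequality give
$$W_j=\mathbf1^{\mathsf T}A^{-1}\nu\ \ge\ \Omega(1/n)\,\mathbf1_{S_j}^{\mathsf T}A^{-1}\mathbf1_{S_j}\ \ge\ \Omega(1/n)\frac{|S_j|^2}{\mathbf1^{\mathsf T}A\mathbf1}=\Omega\Big(\frac n{m_jb_j}\Big). \tag{3}$$

Let $j\le2$ and $x\in S_j$. Only $O(1)$ cliques meet $x$, so the total rate out of $x$ is $O(q+nq^{2j})$. All rates within $X_j$ are at least $q^{2j}$. Row $x$ of $Au=\nu$ therefore yields
$$O(q+nq^{2j})\,u(x)\ \ge\ \nu(x)+q^{2j}W_j=\Omega\Big(\frac{b_j+nq^{2j}}{nb_j}\Big).$$
Hence $u(x)=\Omega(1/(nb_j))$. Every $y\in S_{j+1}$ contains a member of $S_j$, and every member of $S_j$ has rate at least $q^{2j+1}$ to $y$. So
$$\nu(y)\ge\sum_{x\in S_j}u(x)q^{|x\triangle y|}=\Omega(1/n),$$
which completes the induction.

For $j=3$, (3) gives the lower bound $\Omega(\min\{n/q,q^{-7}\}/r)$. It remains to prove the lower bound $\Omega(q^{-6}/r)$. By the induction, the algorithm enters $S_3$ with probability $\Omega(1)$.

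If $r>cn$, a member of $S_3$ is disjoint from all other 3- and 4-cliques. It is therefore left at rate at most $4nq^6=O(rq^6)$. If $r\le cn$, the algorithm must still reach a 3- or 4-subset of one of the $r$ loosely connected 4-cliques. All other triangles are disjoint from these $5r$ sets, so this happens at rate at most $5rq^6$. □

## 4. MULTI-START STRATEGY

**ALGORITHM 7. (1+1) RRLS$_t$.** Work in independent phases of $t$ steps, each starting with $x=\emptyset$. A step flips one uniformly chosen bit and keeps the result if the function value does not decrease.

The phase argument below refines [12, Lemmas 8 and 9].

**LEMMA 8.** *Let $t\ge4$.*

1. *Suppose a planar graph has at least $r$ maximum cliques and its $\lceil\rho/2\rceil$-th largest degree is at most $\Delta\ge1$, where $\rho=\lceil r/32\rceil$. Then the runtime is $O\big(\frac nr(n+t)(\Delta+n/t)^2\big)$. One may always take $\Delta=O(n/r)$. In a subgraph of a typical graph, with $r\le n$, one may take $\Delta=O(L(r))$.*
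2. *Suppose a planar graph has $\Omega(n)$ loosely connected 3-cliques and exactly $m\ge1$ 4-cliques, each edge of which lies in at least $\ell\ge1$ triangles. Then the runtime is $\Omega\big(\frac nm(n+t)(\ell+n/t)^2\big)$.*

PROOF. Suppose the current clique can be enlarged by exactly $i\ge1$ vertices. The probability that a specified one is added next, within $s$ steps, is
$$\psi(i,s)=\frac1n\sum_{j=0}^{s-1}(1-i/n)^j=\Theta\Big(\frac1{i+n/s}\Big).$$
Let $P$ be the success probability of a phase. The runtime lies between $t(1-P)/P$ and $t/P$.

Part 1. By Lemma 1, at least $\rho$ vertices lie in maximum cliques. At least $\rho/2$ of these have degree at most $\Delta$. The first step selects one of them with probability $\Omega(r/n)$. All later cliques of the phase then have at most $\Delta$ enlargements.

Allow $s=\lfloor(t-1)/3\rfloor=\Omega(t)$ steps for each further addition. Prescribe all additions except the last, for which any enlargement will do. Then
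$$P=\Omega\big((r/n)\,\psi(\Delta,s)^2\,\psi(1,s)\big),$$
which gives the bound. The two choices of $\Delta$ follow from the degree sum bound $6n$ and from (P3).

Part 2. A successful phase builds one of $24m$ ordered 4-cliques. Its first vertex and its first edge each have at least $\ell$ enlargements. Hence
$$P\le(24m/n)\,\psi(\ell,t)^2\,\psi(1,t).$$
A phase that starts in a loosely connected 3-clique fails, so $1-P=\Omega(1)$. □

## 5. LARGE POPULATION

**ALGORITHM 9. ($\mu$+1) RLS.** Start with $\mu$ copies of $\emptyset$. In each step choose a member uniformly and flip a uniformly chosen bit. If the result is not in the population, add it and then remove a random member of least function value.

We adapt the staging and ancestry arguments of [12, Lemma 12] to an arbitrary number of maximum cliques.

**LEMMA 10.** *Let $\mu\ge8n$.*

1. *On a planar graph with at least $r$ maximum cliques, the runtime is $O(\mu n/r^{1/3})$.*
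2. *In the setting of Lemma 4, the runtime on $H_k$ is $\Omega(\mu n/r^{1/3})$.*

PROOF. Until a maximum clique is found, the population contains at most $7n$ nonempty cliques, each at most once. So at least $\mu/8$ copies of $\emptyset$ remain, and no nonempty clique is ever removed.

Part 1. By the coupon collector bound, all 1-cliques appear within $O(n\log n)=O(\mu n/r^{1/3})$ expected steps. Take the chains of Lemma 1 and put $n_i:=\lceil\rho^{(4-i)/3}\rceil$.

Suppose that at least $n_{i-1}$ chains have their $(i-1)$-th member in the population, but fewer than $n_i$ have their $i$-th member. Then at least $n_{i-1}-n_i+1=\Omega(n_{i-1})$ chains can advance, each with probability $1/(\mu n)$ per step. Reaching $n_i$ therefore takes $O(\mu n\,n_i/n_{i-1})=O(\mu n/r^{1/3})$ expected steps. Add these bounds for $i=2,\dots,\omega$.

Part 2. Let $m=\Theta(r)$ be the number of 4-cliques. Let $\Delta$ be the largest number of triangles on an edge of a 4-clique. If $r\le cn$, then $\Delta=2$. Otherwise $\Delta=O(\log n)$. In both cases $\Delta=O(m^{1/3})$.

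Trace the first 4-clique back through the parents at first insertion. The sizes of the last cliques in this ancestry are either $1,2,3,4$ or $2,3,2,3,4$. There are at most $24m$ sequences of the first kind and at most $24m\Delta$ of the second.

Given any history, a specified nonempty parent produces a specified child with probability at most $1/(\mu n)$. For $s\le\eta\mu nm^{-1/3}$, the probability of success within $s$ steps is thus at most
$$24m\binom s3(\mu n)^{-3}+24m\Delta\binom s4(\mu n)^{-4}\le4\eta^3+\eta^4\Delta m^{-1/3}.$$
This is below $1/2$ for a small constant $\eta>0$. □

## 6. NON-ELITISM SELECTION

**ALGORITHM 11. MA$_T$.** Start with $x=\emptyset$ and put $\lambda:=e^T$. Each step flips one uniformly chosen bit. A larger clique is accepted, a smaller clique is accepted with probability $1/\lambda$, and a non-clique is rejected.

For large $\lambda$, the algorithm rarely returns to $\emptyset$. Instead it walks along the edges of the graph. We first show that in a typical graph such a walk finds $Q$ quickly on average. Deriving potential estimates from isoperimetry is a standard technique; see, for example, [6].

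**LEMMA 12.** *Let $G$ be typical, and let $\Lambda$ be the principal submatrix on $U$ of its Laplacian. Then $\mathbf1^{\mathsf T}\Lambda^{-1}\mathbf1=O(n)$.*

PROOF. Every component meeting $U$ meets $Q$, so $\Lambda$ is positive definite with a nonnegative inverse. Let $f:=\Lambda^{-1}\mathbf1$, extended by zero outside $U$. For $z\ge0$ put $A_z:=\{v:f(v)>z\}\subseteq U$. Let $z_i$ be the least $z\ge0$ with $|A_z|\le n2^{-i}$.

Fix $i$ with $\delta:=z_{i+1}-z_i>0$, and put $s:=n2^{-i}$. For $z_i\le z<z_{i+1}$ we have $s/2<|A_z|\le s$, and hence $L(|A_z|)\le i+2$. Let $g:=\min\{\max\{f-z_i,0\},\delta\}$. Summing over the edges of $G$, (P4) gives
$$\sum_{uv}|g(u)-g(v)|=\int_{z_i}^{z_{i+1}}|\partial A_z|\,dz\ge\frac{\delta s}{2D(i+2)} .$$
On the other hand,
$$\sum_{uv}(g(u)-g(v))^2\le\sum_{uv}(g(u)-g(v))(f(u)-f(v))=\sum_{v\in U}g(v)\le\delta s .$$

Only edges meeting $A_{z_i}$ contribute, and by (2) there are at most $2Ds(i+2)$ of them. The Cauchy–Schwarz inequality now gives $\delta\le(2D(i+2))^3$. Consequently,
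$$\sum_vf(v)=\int_0^\infty|A_z|\,dz\le\sum_{i\ge0}n2^{-i}(2D(i+2))^3=O(n).\qquad\square$$

**LEMMA 13.** *Let $T\ge0$.*

1. *On a planar graph with at least $r$ maximum cliques, the runtime is $O(n^2\lambda^3/r)$.*
2. *On a planar graph obtained by inserting edges into a typical graph $G$, the runtime is $O(n\lambda^2+|Z|\lambda^3)$. Here $Z$ refers to $G$.*
3. *Let $H$ be planar with exactly $m\ge1$ 4-cliques.*
   - *(a) If $H$ has $\Omega(n)$ loosely connected 3-cliques, the runtime is both $\Omega(n\lambda^2)$ and $\Omega(n^2/(m\lambda^2))$.*
   - *(b) If $i$ components of $H$ are triangles, the runtime is at least $i\lambda^3$. If, in addition, $m=1$ and the 4-clique is a component, it is at least $i\lambda^3n/4$.*

PROOF. As in [12], we use electrical networks [1]. The standard facts used below are in [7, Chapter 2]. The nodes are the cliques, and the *link* between $x$ and $x\cup\{v\}$ has resistance $n\lambda^{-|x|}$. All maximum cliques are grounded. Let $\Gamma$ be the inverse of the network Laplacian restricted to the other nodes.

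A move from $x$ along a link has probability equal to the conductance of the link divided by $\lambda^{|x|}$. So, starting from $x$, the expected number of steps spent in $y$ is $\Gamma(x,y)\lambda^{|y|}$. In particular, the runtime is
$$\sum_y\Gamma(\emptyset,y)\lambda^{|y|}. \tag{4}$$
The entry $\Gamma(y,y)$ is the effective resistance from $y$ to ground. With $R:=\Gamma(\emptyset,\emptyset)$ we have
$$\Gamma(\emptyset,y)=R\cdot\Pr\nolimits_y[\text{$\emptyset$ is reached before a maximum clique}]. \tag{5}$$

Part 1. Lemma 1 gives $\rho$ link-disjoint paths from $\emptyset$ to ground, each of resistance at most $4n$. So $R\le4n/\rho$. By (5), each of the at most $8n$ terms in (4) is at most $R\lambda^3$.

Part 2. By (P1) and the proof of Part 1, $R=O(1)$. Let $b$ be the indicator vector of the nonempty, nonmaximum cliques. The nonnegative function $\Gamma b$ is harmonic at $\emptyset$. Its value there is thus its average over the $n$ 1-cliques, which is at most $b^{\mathsf T}\Gamma b/n$. Hence (4) is at most
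$$R+\lambda^3\,b^{\mathsf T}\Gamma b/n .$$

By Thomson's principle, $b^{\mathsf T}\Gamma b$ is the least energy of a flow that takes one unit from each of these cliques to ground. We construct a flow of energy $O(n^2/\lambda+|Z|n)$ as a sum of four flows. Links not incident with $\emptyset$ have resistance at most $n/\lambda$.

(i) Send each unit down to the first vertex of its clique, through subsets containing that vertex. Each of the $O(n)$ links carries at most 32 units, so the energy is $O(n^2/\lambda)$. Each vertex $v$ now holds a load $w(v)\le32$.

(ii) Let $\theta$ be the electrical flow in $G$, with unit resistances, that takes the loads on $U$ to the grounded set $Q$. Since $\Lambda^{-1}$ is nonnegative, Lemma 12 gives
$$\sum_{uv}\theta(uv)^2=w|_U^{\mathsf T}\Lambda^{-1}w|_U\le32^2\,\mathbf1^{\mathsf T}\Lambda^{-1}\mathbf1=O(n).$$
Simulate each edge $uv$ by the path $\{u\},\{u,v\},\{v\}$. The energy is $O(n^2/\lambda)$.

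(iii) Each loosely connected 4-clique of $G$ now holds at most 128 units plus the flow that arrived over its one possible boundary edge. Send this up to the 4-clique through its subsets. By the bound on $\sum\theta^2$, the energy is again $O(n^2/\lambda)$.

(iv) Send the loads on $Z$ down to $\emptyset$, and from there to ground by the electrical flow. The energy is $O(|Z|n+|Z|^2R)=O(|Z|n)$.

The energy of a sum of four flows is at most four times the sum of their energies. This proves Part 2.

Part 3(a). With probability $\Omega(1)$, the first step selects a vertex of degree two in a loosely connected 3-clique $y$. The next two moves then lead to $y$ with probability at least $\frac23\cdot\frac13$. The six links between the 1- and 2-subsets of $y$ separate $y$ from ground, so $\Gamma(y,y)\ge n/(6\lambda)$. This gives the bound $\Omega(n\lambda^2)$.

Conversely, from any such $y$ the next three moves lead to $\emptyset$ with probability $\Omega(\lambda^{-2})$. The $4m$ links into ground give $R\ge n/(4m\lambda^3)$. Now (4) and (5) yield $\Omega(n^2/(m\lambda^2))$.

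Part 3(b). If a triangle $y$ is a component, then $\Gamma(\emptyset,y)=R$ by (5). The $n$ links at $\emptyset$ give $R\ge1$. If the only 4-clique is a component, four of these links already separate $\emptyset$ from ground, so $R\ge n/4$. □

## 7. BLACK-BOX COMPLEXITY

A black-box algorithm adaptively queries values of $f_H$ and succeeds when it queries a maximum clique [3]. Given $\mathcal G_n$, consider all relabelings of all graphs the adversary can produce. The black-box complexity of the model is the least worst-case expected number of queries on this family. The algorithm may thus know the isomorphism type of $\mathcal G_n$, but not its labeling.

**LEMMA 14.**

1. *One black-box algorithm needs $O(n^2/r)$ expected queries on every planar graph with at least $r$ maximum cliques.*
2. *In the setting of Lemma 4, let $G$ be relabeled uniformly at random. A randomized adversary who deletes at most $k$ edges can force every black-box algorithm to make $\Omega(n^2/r)$ expected queries.*

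PROOF. Part 1. Query one vertex, which settles the edgeless case. Then repeat the following round. Query a uniformly random pair $x$. If it is an edge, find its common neighbors by querying all sets $x\cup\{v\}$. Then query $x\cup\{v,w\}$ for all pairs of common neighbors.

Let $c_x\le n$ be the number of triangles on the edge $x$, so that $\sum_xc_x\le9n$. A round costs at most
$$1+\Big(3n^2+\sum_xc_x^2\Big)\Big/\binom n2=O(1)$$
queries in expectation. It succeeds if $x$ lies in a maximum clique. By Lemma 1, this has probability $\Omega(r/n^2)$. Wald's identity gives the bound.

Part 2. It suffices to consider deterministic algorithms.

*Case $r>cn$.* The adversary does nothing, and we argue as in [12, Lemma 19]. Until a clique with at least two vertices is queried, the sequence of queries is fixed. Each query is such a clique with probability at most $3n/\binom n2$. So $\Omega(n)=\Omega(n^2/r)$ queries are needed.

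*Case $r\le cn$.* Write the $N\ge cn$ loosely connected 4-cliques as $Y_i\cup\{z_i\}$, where $z_i$ has degree three. Choose the set $F$ from Lemma 4 so that its edge in the $i$-th clique is incident with $z_i$. The adversary draws a uniform $r$-subset $I\subseteq\{1,\dots,N\}$. It deletes $F$, except for the edges in the cliques indexed by $I$.

Reveal the labels of all vertices other than the $z_i$. The remaining labels are assigned to the $z_i$ by a uniform bijection $\pi$, independent of $I$. The answer to a query is now known in advance unless the query consists of one remaining label $y$ and a nonempty subset of some $Y_i$.

Call such a query a *test* $(i,y)$, and call it a *hit* if $\pi(i)=y$. We tell the algorithm whether a test is a hit and, if so, whether $i\in I$. This determines the true answer, and we may assume that no test is repeated. Success requires a hit with $i\in I$.

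Put $s:=\lfloor N/(4r)\rfloor+1$ and $J:=\lfloor sN/(4e^2)\rfloor$. Consider the run in which every hit is answered by "$i\notin I$". It depends only on $\pi$, and it agrees with the true run up to the first hit in $I$.

The positions of its first $s$ hits determine all its tests up to that point, and hence prescribe $s$ values of $\pi$. So the probability of at least $s$ hits among the first $J$ tests is at most
$$\binom Js\frac{(N-s)!}{N!}\le\Big(\frac{eJ}s\Big)^s\Big(\frac eN\Big)^s\le\frac14 .$$
By independence, one of its first $s-1$ hits lies in $I$ with probability at most $(s-1)r/N\le1/4$. With probability at least $1/2$, the algorithm therefore needs more than $J=\Omega(n^2/r)$ queries. □

## 8. SEMI-RANDOM PLANAR GRAPHS

In this section $0<p\le1/2$, $t\ge4$, $\mu\ge8n$, and $T\ge0$ may depend on $n$ arbitrarily. Implied constants may depend on $d$ and $\varepsilon$. Recall that
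$$\Phi(p)=(1-p)^{-n}\min\{p^{-6}+n/p,\ p^{-7}\}.$$

**THEOREM 15.** *Fix $0<\varepsilon\le c/2$ and $d>0$. The following bounds hold in expectation over $\mathcal G_n$. They also hold with probability at least $1-n^{-d}$, where for the entry marked † this second claim assumes $e^T\le n/\ln n$.*

| | $\mathcal G_n^+$ | $\mathcal G_n^-$ | $\mathcal G_n^\star$ |
|---|---|---|---|
| (1+1) EA$_p$ | $\Theta(\Phi(p)/n)$ | $\Theta(\Phi(p))$ | $\Theta(\Phi(p)/n)$ |
| (1+1) RRLS$_t$ | $\Theta(t+n^3/t^2)$ | $\Theta\big(n(n+t)(\log n+n/t)^2\big)$ | $\Theta(t+n^3/t^2)$ |
| ($\mu$+1) RLS | $\Theta(\mu n^{2/3})$ | $\Theta(\mu n)$ | $\Theta(\mu n^{2/3})$ |
| MA$_T$ | $\Theta(ne^{2T}+e^{3T})$ † | $\Theta(n^2e^{3T})$ | $\Theta(ne^{3T})$ |
| black-box complexity | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n)$ |

*The first column also holds for $\mathcal G_n$ itself.*

PROOF. First let $G=\mathcal G_n$ be typical.

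*The models $\mathcal G_n^+$ and $\mathcal G_n^\star$.* At least $cn/2$ 4-cliques survive. Apply Part 1 of Lemmas 6, 8, 10, 13, and 14 with $r=\Omega(n)$. In Lemma 8 take $\Delta=O(1)$, and note that $(n+t)(1+n/t)^2=\Theta(t+n^3/t^2)$. This gives all upper bounds except †. That one follows from Part 2 of Lemma 13 and (P5).

For the lower bounds, leave $G$ unchanged. Apply Part 2 of Lemmas 6, 10, and 14 with $k=0$, and Part 2 of Lemma 8 with $\ell=1$. Part 3(a) of Lemma 13 gives $\Omega(ne^{2T})$. In $\mathcal G_n^\star$ the adversary can instead isolate $\lfloor\varepsilon n\rfloor$ loosely connected triangles. Part 3(b) then gives $\Omega(ne^{3T})$.

*The model $\mathcal G_n^-$.* Use the same lemmas with $k=\tau(G)$ and $r=1$. In Lemma 8 take $\Delta=O(\log n)$ for the upper bound and the graph $H_k'$ for the lower bound. For the Metropolis lower bound, start from $H_k$, isolate its 4-clique and all loosely connected triangles, and apply Part 3(b) of Lemma 13.

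*Expectations.* With $r=1$, the upper bounds in Part 1 of the five lemmas apply to every planar graph. They exceed the table entries by a factor $O(n^3)$ at most. Taking $d=3$ in Lemma 3 therefore makes the contribution of non-typical graphs harmless.

For †, the upper bound uses $\mathrm E|Z|=O(1)$. For the lower bound, count the triangle components of $\mathcal G_n$ whose removal leaves a 4-clique. Their expected number is $(1-o(1))g_{n-3}/(6g_n)=\Omega(1)$. Part 3(b) of Lemma 13 then supplies the term $e^{3T}$. □

Setting $p=1/n$, $t=n$, $\mu=16n$, and $T=1$ recovers the table of [12, Theorem 20], with its open entry now equal to $\Theta(n^2\log^2n)$. The next theorem interpolates between $\mathcal G_n$ and $\mathcal G_n^-$.

**THEOREM 16.** *Fix $d>0$. With probability at least $1-n^{-d}$, the following bounds hold on $\mathcal G_n^{-k}$ simultaneously for all $k\ge0$, where $r=\max\{1,\tau(\mathcal G_n)-k\}$.*

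| | $\mathcal G_n^{-k}$ |
|---|---|
| (1+1) EA$_p$ | $\Theta(\Phi(p)/r)$ |
| (1+1) RRLS$_t$ | $\Theta\big(\frac nr(n+t)(\ln\frac{en}r+\frac nt)^2\big)$ |
| ($\mu$+1) RLS | $\Theta(\mu n/r^{1/3})$ |
| MA$_T$ with $T=O(1)$ | $\Theta(n^2/r)$ |
| black-box complexity | $\Theta(n^2/r)$ |

*All rows except the second remain valid if the adversary may also insert arbitrarily many edges.*

PROOF. Let $\mathcal G_n$ be typical. The upper bounds follow from Part 1 of Lemmas 4, 6, 8, 10, 13, and 14. Only the choice $\Delta=O(L(r))$ in Lemma 8 requires that no edges are inserted.

For the lower bounds, apply Part 2 of Lemmas 6 and 10 and Part 3(a) of Lemma 13 to $H_k$. Apply Part 2 of Lemma 8 to $H_k'$, with $\ell=1$ if $r>cn$. The last row follows from Part 2 of Lemma 14. □

It remains to locate the transition. We use two published results. A *$j$-disc* is the rooted subgraph induced by the vertices within distance $j$ of a given vertex.

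- **Stufler [14, Theorem 1.1].** For every $j$, the empirical distribution of $j$-discs in a uniformly random connected planar graph converges in probability to a fixed distribution.
- **Newman and Sohler [10].** For all $\Delta$ and $\eta>0$ there are $j$, $\delta>0$, and $n_0$ with the following property. Take two planar graphs on $N\ge n_0$ vertices with maximum degree at most $\Delta$. If their $j$-disc distributions have $\ell_1$-distance at most $\delta$, then changing at most $\eta N$ edges makes them isomorphic.

**THEOREM 17.** *The ratio $\tau(\mathcal G_n)/n$ converges in probability to a constant $\varepsilon^*>0$. For fixed $\varepsilon>0$, the following holds with probability $1-o(1)$.*

1. *If $\varepsilon<\varepsilon^*$, the column for $\mathcal G_n^\star$ in Theorem 15 is valid.*
2. *If $\varepsilon>\varepsilon^*$, its five entries become*
$$\Theta(\Phi(p)),\quad\Theta(n^3(n+t)),\quad\Theta(\mu n),\quad\Theta(n^2e^{3T}),\quad\Theta(n^2).$$
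*These are also the worst-case bounds over all planar graphs.*

PROOF. The expected number of ordered vertex pairs in different components of $\mathcal G_n$ is at most
$$\sum_{s=1}^{n-1}s(n-s)g_sg_{n-s}/g_n=O(n).$$
So the largest component misses $O(1)$ vertices in expectation. Given its vertex set, of size above $n/2$, it is a uniformly random connected planar graph. Hence Stufler's theorem applies to $\mathcal G_n$ as well.

Fix $\eta>0$, and truncate $\mathcal G_n$ by deleting all edges at vertices of degree above $\Delta$. There are at most $6n/\Delta$ such vertices. By (2), a typical graph loses at most $\eta n$ edges if $\Delta$ is a large constant. Take $j$ and $\delta$ from the Newman–Sohler theorem. The $j$-discs after truncation are determined by the $(j+1)$-discs before it. Their distribution therefore converges in probability too.

Let $G$ and $G'$ be typical graphs of large orders $n$ and $n'$ whose truncations have disc distributions within $\delta/2$ of the limit. Apply the Newman–Sohler theorem to $n'$ disjoint copies of the first truncation and $n$ disjoint copies of the second. The parameter $\tau$ is additive over components and changes by at most one per edge change. Thus
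$$|\tau(G)/n-\tau(G')/n'|\le3\eta .$$
Such graphs have probability $1-o(1)$, and $\eta$ was arbitrary. So $\tau(\mathcal G_n)/n$ converges in probability to a constant $\varepsilon^*$, and $\varepsilon^*\ge c$ by (P1).

Part 1. With probability $1-o(1)$, the graph is typical and $\tau(\mathcal G_n)-\varepsilon n=\Omega(n)$. By Lemma 4, $\Omega(n)$ 4-cliques survive. The proof of Theorem 15 now applies, with $\lfloor\min\{\varepsilon,c\}n\rfloor$ triangles isolated.

Part 2. The upper bounds hold for every planar graph, by Part 1 of Lemmas 6, 8, 10, 13, and 14 with $r=1$. With probability $1-o(1)$, the graph is typical and $\varepsilon n\ge\tau(\mathcal G_n)+\sigma n$ for a constant $0<\sigma\le c$. Lemmas 6, 10, and 14 with $k=\tau(\mathcal G_n)$ give three of the lower bounds.

For the Metropolis algorithm, produce $H_k$ and isolate its 4-clique. This takes at most $\tau(\mathcal G_n)$ deletions. Then isolate $\lfloor\sigma n\rfloor$ triangles and apply Part 3(b) of Lemma 13.

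For restarts, destroy all 4-cliques with $\tau(\mathcal G_n)$ deletions and put $\ell:=\lfloor\sigma n/52\rfloor$. Delete the at most $16\ell$ edges meeting $4\ell$ loosely connected triangles. Build $B_\ell$ on the resulting isolated vertices with at most $36\ell$ insertions. The graph stays planar and retains $\Omega(n)$ loosely connected triangles. Part 2 of Lemma 8 with $m=1$ gives $\Omega(n^3(n+t))$. □

## 9. CONCLUSIONS

The runtimes of the four heuristics on Storch's three models are now known up to constant factors for $p\le1/2$, $t\ge4$, $\mu\ge8n$, and $T\ge0$. With high probability, the Metropolis algorithm with bounded $T$ matches the black-box complexity for every deletion budget. Restarts lose a factor $\Theta(\log^2(en/r))$, even with the best interval.

Several questions remain open. For general budgets $k$, we have no matching bounds for the Metropolis algorithm with unbounded $T$, nor for restarts when insertions are also allowed. We have not treated populations smaller than $8n$. Finally, our proof shows that $\varepsilon^*$ exists but does not give its numerical value.
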